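# When Is Multi-Hop Similarity Transitive? A Dichotomy for Path-Length Distributions and a Sharp Triangle Inequality for the Poisson Case

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Given a bipartite graph and a probability mass function (PMF) $\omega$ on path lengths, the *multi-hop homogeneous similarity* (MHS) of Yang, Shi, Huang and Xiao scores two same-typed nodes by a normalized count of the walks between them. We ask which PMFs make MHS *transitive*: if $x$ is similar to $y$ and $y$ is similar to $z$, must $x$ be at least somewhat similar to $z$?

We answer this for every PMF with $0<\omega(0)<1$, over all weighted graphs within its radius of convergence. One growth condition on the generating function separates two cases. If it holds, MHS is transitive and inserting edges cannot erase a similarity. If it fails, as for the Poisson and Uniform PMFs, MHS approximates every cosine pattern of nonnegative vectors, and one new edge can turn a score near 1 into a score near 0.

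We then repair the Poisson case. For every mixture of Poisson PMFs, with multi-hop matrix $\mathbf H$, the quantity $\sqrt{\ln(\|\mathbf H\|_2/\mathbf H[x,y])}$ satisfies the triangle inequality exactly. For Poisson PMFs on weighted graphs, neither the exponent nor the node correction implicit in this formula can be improved.

**CCS CONCEPTS:** Mathematics of computing → Spectra of graphs; Markov processes.

**KEYWORDS:** Bipartite Graphs; Node Similarity; Heat Kernel; Triangle Inequality

## 1 INTRODUCTION

Node similarities on bipartite graphs support recommendation, clustering and link prediction. The embedding framework GEBE [16] builds its similarity, MHS, in two steps. It weights walks by a PMF on their lengths, and then applies a cosine normalization to offset the advantage of well-connected nodes. Yang et al. consider Uniform, Geometric and Poisson PMFs, and favor the last on experimental grounds.

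The choice of PMF also decides what can be inferred from the scores. Grouping users around a representative presumes that two users who resemble it have something in common. Reusing a score after new interactions arrive presumes that extra edges cannot destroy it.

Earlier work examines such properties one kernel at a time. The Geometric kernel obeys $s(x,z)\ge s(x,y)s(y,z)$ [5, 6], whereas exponential kernels can violate this inequality [2]. These results leave open whether a weaker inequality survives, and they do not cover a general PMF.

We make the following contributions.

- We classify all PMFs with $0<\omega(0)<1$ (Theorem 4.1). Over weighted graphs within the radius of convergence, MHS is transitive if and only if it is stable under edge insertion. Both properties hold exactly when the generating function never outgrows a simple pole by an unbounded factor. Otherwise MHS can imitate any cosine pattern of nonnegative vectors.
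- We prove an exact triangle inequality for all mixed Poisson PMFs (Theorem 5.1), and show that it is sharp for every Poisson PMF on weighted graphs (Theorem 5.3).
- Both positive results rest on an inequality that compares a heat kernel at two times, in either direction, with no dependence on the graph (Lemma 3.1).

## 2 PROBLEM FORMULATION

### 2.1 Preliminaries

Let $G=(U,V,E)$ be a finite bipartite graph with nonnegative weight matrix $\mathbf W\in\mathbb R^{|U|\times|V|}$. Throughout, $\omega$ is a PMF on $\{0,1,2,\dots\}$ with $0<\omega(0)<1$. Table 1 collects the notation.

**Table 1: Notation.**

| Symbol | Meaning |
|---|---|
| $x,y,z$ | Nodes of $U$ |
| $\mathbf A$, $\sigma^2$ | The matrix $\mathbf W\mathbf W^\top$ and its largest eigenvalue |
| $f$, $R$ | The series $f(\xi)=\sum_\ell\omega(\ell)\xi^\ell$ and its radius of convergence |
| $\mathbf H$ | The multi-hop matrix $f(\mathbf A)$ |

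A graph is *admissible* if $\sigma^2<R$. On such a graph, MHS [16] is

$$s(x,y)=\frac{\mathbf H[x,y]}{\sqrt{\mathbf H[x,x]\,\mathbf H[y,y]}}.$$

For the Poisson PMF, $\mathbf H=e^{\lambda(\mathbf A-\mathbf I)}$ and every graph is admissible. A positive sequence is *log-convex* if $c_\ell^2\le c_{\ell-1}c_{\ell+1}$ for all $\ell\ge1$.

### 2.2 Transitivity, Stability and Universality

In the following definitions, $\delta$ may depend on $\omega$ and $\epsilon$, but not on the graph.

- $\omega$ is **transitive** if for every $\epsilon>0$ there is $\delta>0$ such that, in all admissible graphs, $s(x,y),s(y,z)\ge\epsilon$ implies $s(x,z)\ge\delta$.
- $\omega$ is **stable** if for every $\epsilon>0$ there is $\delta>0$ such that, for all admissible $\mathbf W\le\mathbf W'$ (entrywise), $s_{\mathbf W}(x,y)\ge\epsilon$ implies $s_{\mathbf W'}(x,y)\ge\delta$.
- $\omega$ is **universal** if the pairwise cosines of any $n$ nonzero nonnegative vectors are approximated arbitrarily well by the MHS of $n$ nodes in admissible graphs.

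Each $\mathbf A^\ell$ is a Gram matrix of nonnegative vectors. A universal PMF is therefore as expressive as any PMF can be.

**Running Example.** Fix a nonnegative integer $n\times r$ matrix $\mathbf X$ without zero rows, and a nonnegative integer diagonal $r\times r$ matrix $\mathbf C$. Let $U$ consist of $n$ marked nodes and $r$ hubs. Hub $h$ has its own set of $D+\mathbf C[h,h]$ neighbors. Marked node $i$ is joined to $\mathbf X[i,h]$ of them, and no two marked nodes share a neighbor. All weights are 1.

**Lemma 2.1.** *Fix $\lambda>0$. As $D\to\infty$, the Poisson MHS of the marked nodes converges to the cosine similarity of the rows of $\mathbf Xe^{\lambda\mathbf C/2}$.*

All proofs are in Appendix A. With rows $(1,0),(1,1),(0,1)$ and $\mathbf C=\mathbf 0$, the graph is a tree in which two scores tend to $1/\sqrt2$ and the third tends to 0.

With rows $(1,0),(1,0)$ and $\mathbf C=\operatorname{diag}(0,c)$, the score tends to 1. One new edge changes the first row to $(1,1)$ and lowers the limit to $(1+e^{\lambda c})^{-1/2}$. Thus the Poisson PMF is neither transitive nor stable, even on unweighted graphs with the default $\lambda=1$ of [16].

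## 3 SOLUTION OVERVIEW

The natural way to prove transitivity is to concatenate walks from $x$ to $y$ with walks from $y$ to $z$. This meets two obstacles.

First, the walks from $y$ may be dominated by rare excursions to two separate heavy nodes, as in the running example. The following quantity measures how much $\omega$ can reward such excursions:

$$K(\omega)=\sup_{0\le\xi\le\zeta<R}\frac{(R-\zeta)f(\zeta)}{(R-\xi)f(\xi)},\qquad K(\omega)=\infty\ \text{ if }R=\infty. \tag{1}$$

For a Geometric PMF, $K(\omega)=1$.

Second, a concatenated walk is longer than its parts, and $\omega$ may give its length little or no mass. We therefore need to lengthen and shorten walks at a controlled cost.

**Lemma 3.1.** *Let $\mathbf B$ be symmetric and negative semidefinite, with nonnegative off-diagonal entries. Let $\mathbf p,\mathbf q$ be nonnegative unit vectors, and put $m(t)=\mathbf p^\top e^{t\mathbf B}\mathbf q$. Then for all $t,t'>0$,*

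$$m(t')\ \ge\ m(t)^{\max\{t'/t,\ t/t'\}}.$$

The case $t'>t$ is the continuous-time form of an inequality conjectured by Blakley and Dixon [3] and proved by Sağlam [14]. The case $t'<t$ is the one that lets us shorten walks. We obtain both from one computation.

## 4 A GENERAL SOLUTION: THE DICHOTOMY

### 4.1 Classification

Call two PMFs with the same radius of convergence *equivalent* if for every $\epsilon>0$ there is $\delta>0$ with the following property. In every admissible graph, a pair that scores at least $\epsilon$ under either PMF scores at least $\delta$ under the other.

**Theorem 4.1.** *For every PMF with $0<\omega(0)<1$, the following are equivalent:*

1. *$K(\omega)<\infty$;*
2. *$\omega$ is equivalent to a log-convex PMF;*
3. *$\omega$ is transitive;*
4. *$\omega$ is stable;*
5. *$\omega$ is not universal.*

In particular, a PMF that fails to approximate even one cosine pattern is both transitive and stable.

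### 4.2 Analysis

The theorem follows from three lemmas. The first shows that when $K(\omega)=\infty$, MHS simulates plain cosine similarity, with one edge for each nonzero coordinate.

**Lemma 4.2.** *Suppose $K(\omega)=\infty$, and fix $M\ge1$ and $\epsilon>0$. There are $\xi\ge0$ and $\gamma,\eta>0$ with the following property. Let $\mathbf X\in\mathbb R^{n\times r}$ be nonnegative, with $\|\mathbf X\|_2\le M$ and all row norms at least 1. Then*

$$\mathbf W=\big[\sqrt\xi\,\mathbf I_{n+r}\ \big|\ \sqrt\gamma\,\mathbf Z\big],\qquad \mathbf Z=\begin{bmatrix}\eta\mathbf X\\ \mathbf I_r\end{bmatrix},$$

*is admissible, and the MHS of its first $n$ nodes is within $\epsilon$ of the cosine similarity of the rows of $\mathbf X$.*

The second lemma combines Kaluza's theorem [11] with the walk decomposition behind Chebotarev's inequality [5].

**Lemma 4.3.** *If $\omega$ is log-convex, then on admissible graphs $s(x,z)\ge s(x,y)s(y,z)$, and every score is nondecreasing in every edge weight.*

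The third is the main step. It assumes no regularity of the individual masses $\omega(\ell)$, most of which may be zero.

**Lemma 4.4.** *If $K(\omega)<\infty$, then $\omega$ is equivalent to a log-convex PMF.*

## 5 A SPECIALIZED SOLUTION: A METRIC FOR POISSON MHS

### 5.1 Construction

Since Poisson MHS is not transitive, a triangle inequality for it needs information beyond the scores. One number per node is enough. Define

$$\rho(x)=\ln\frac{\|\mathbf H\|_2}{\mathbf H[x,x]},\qquad \Delta(x,y)=\ln\frac1{s(x,y)}+\frac{\rho(x)+\rho(y)}2=\ln\frac{\|\mathbf H\|_2}{\mathbf H[x,y]}.$$

A PMF is *mixed Poisson* if $\omega(\ell)=\int e^{-t}t^\ell/\ell!\;d\pi(t)$ for a probability measure $\pi$ on $[0,\infty)$. This class contains the Poisson, Geometric and negative binomial PMFs.

**Theorem 5.1.** *For every mixed Poisson PMF, every admissible graph and all $x,y,z\in U$,*

$$\sqrt{\Delta(x,z)}\le\sqrt{\Delta(x,y)}+\sqrt{\Delta(y,z)}.$$

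For $x\ne y$, positive semidefiniteness gives $\Delta(x,y)\ge\ln2$. On a connected graph, $\sqrt\Delta$ is therefore a metric once its diagonal is set to zero.

The proof applies equally to the symmetrized generator of a finite reversible Markov chain. For its transition probabilities $P_t$, the quantity $\sqrt{-\ln(P_t(x,y)P_t(y,x))}$ satisfies the triangle inequality at every time $t$.

The node corrections can also be replaced by one constant.

**Corollary 5.2.** *For Poisson MHS, $\sqrt{\lambda\sigma^2-\ln s}$ satisfies the triangle inequality. If no node is isolated and each edge $(x,v)$ has weight $1/\sqrt{\deg x\cdot\deg v}$, then so does $\sqrt{\ln(|E|/s)}$, for every $\lambda$.*

### 5.2 Analysis

For $a>0$ and $\beta\ge0$, let

$$d_{a,\beta}(x,y)=\big(-\ln s(x,y)+\beta(\rho(x)+\rho(y))\big)^a.$$

Theorem 5.1 concerns $a=\beta=1/2$. Neither constant can be improved.

**Theorem 5.3.** *Fix a Poisson PMF with any $\lambda>0$. If $a>1/2$, or if $a=1/2$ and $\beta<1/2$, then $d_{a,\beta}$ violates the triangle inequality on three distinct nodes of a weighted tree.*

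## 6 INSTANTIATIONS

Our results are worst-case statements, and we report no experiments. Table 2 applies them to specific PMFs.

**Table 2: Classification of PMFs ($0<q<1$).**

| PMF | Transitive and stable | Universal |
|---|---|---|
| Geometric, untruncated | yes | no |
| Poisson | no | yes |
| Uniform, or any truncated PMF | no | yes |
| $\omega(\ell)=\Theta((\ell+1)^bq^\ell)$ | iff $b\le0$ | iff $b>0$ |
| $\omega(\ell)\propto(\ell+1)q^\ell$ on $\{0,1,2,4,8,\dots\}$, zero elsewhere | yes | no |

The second and third rows have $R=\infty$. In particular, truncating a Geometric PMF moves it to the other side of the dichotomy.

In the fourth row, $b>0$ gives $f(\xi)=\Theta((1-q\xi)^{-b-1})$, so $K(\omega)=\infty$. For $b\le0$, the PMF is within constant factors of a log-convex one. The Geometric PMF thus lies exactly on the boundary.

In the last row, $f(\xi)=\Theta((1-q\xi)^{-1})$. This PMF is transitive even though the sum of two supported lengths is usually unsupported.

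The assumption $\omega(0)>0$ matters. The similarity that [16, Lemma 2.2] assigns to $V$ omits the term $\ell=0$. If $\omega(1)>0$, scaling $\mathbf W$ towards zero turns it into the cosine similarity of the columns of $\mathbf W$. That similarity is therefore universal even for a Geometric PMF.

## 7 RELATED WORK

**Graph kernels and distances.** The closest work is Chebotarev's theory of transitional measures and walk distances [5, 6], which gives the multiplicative inequality for Geometric weights. Avrachenkov, Chebotarev and Rubanov [2] test a list of kernels for exact proximity and metric properties. Estrada and Hatano [9] study the cosine-normalized exponential of an adjacency matrix. Boldi, Furia and Vigna [4] study how centralities respond to edge insertion. Theorem 4.1 concerns weaker, qualitative properties, and decides them for all PMFs with $0<\omega(0)<1$.

**Distances from heat kernels.** On a manifold, Varadhan's formula [15] recovers the geodesic distance as the limit of $\sqrt{-4t\ln p_t}$ as $t\to0$. Huguet et al. [10] use a finite-time version as a dissimilarity for embedding. Theorem 5.1 gives an exact triangle inequality on graphs without taking a limit.

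**Comparison across times.** Sağlam [14] proves the forward half of Lemma 3.1, in discrete time, by an entropy method. Our proof differentiates along the entropic interpolation of the Schrödinger problem [13]. For diffusions, Conforti and Tamanini [7] compute the time derivative of the entropic cost, which gives a monotonicity analogous to the backward half. We know of no earlier statement of that half for graphs.

## 8 CONCLUSION

For PMFs with $0<\omega(0)<1$ on admissible weighted graphs, MHS is either transitive and stable, or universal, and Eq. (1) decides which. Poisson MHS is universal, but one correction per node turns it into a metric. We have not determined the best dependence of $\delta$ on $\epsilon$ in Theorem 4.1. Nor have we characterized the PMFs that satisfy the exact inequality $s(x,z)\ge s(x,y)s(y,z)$.

## A PROOFS

**Proof of Lemma 2.1.** Here

$$\mathbf A=\begin{bmatrix}\operatorname{diag}(\mathbf X\mathbf 1)&\mathbf X\\ \mathbf X^\top&D\mathbf I+\mathbf C\end{bmatrix}.$$

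By Weyl's inequality, $r$ eigenvalues are $D+O(1)$ and the others are $O(1)$. Let $(\mathbf u,\mathbf v)$ range over orthonormal eigenvectors for the large eigenvalues $\theta$.

The first block row gives $\mathbf u=\mathbf X\mathbf v/D+O(D^{-2})$. The second gives $(\theta-D)\mathbf v=\mathbf C\mathbf v+O(1/D)$, and hence $e^{\lambda(\theta-D)}\mathbf v=e^{\lambda\mathbf C}\mathbf v+O(1/D)$. The $r$ vectors $\mathbf v$ are orthonormal up to $O(D^{-2})$, so $\sum\mathbf v\mathbf v^\top=\mathbf I+O(D^{-2})$. The marked block of $e^{\lambda\mathbf A}$ is therefore

$$\sum e^{\lambda\theta}\mathbf u\mathbf u^\top+O(1)=e^{\lambda D}D^{-2}\big(\mathbf Xe^{\lambda\mathbf C}\mathbf X^\top+O(1/D)\big).\qquad\square$$

**Proof of Lemma 3.1.** By continuity, assume that $\mathbf p,\mathbf q$ are strictly positive. Fix $t$, and write $m=m(t)$ and $\mu=m'(t)/m(t)$. For $r\in[0,t]$, the vectors $\mathbf u=e^{r\mathbf B}\mathbf p$ and $\mathbf v=e^{(t-r)\mathbf B}\mathbf q$ are positive, and $\mathbf u^\top\mathbf v=m$. Put

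$$\phi_i=\sqrt{u_iv_i/m},\quad \psi_i=\tfrac12\ln(u_i/v_i),\quad\theta_{ij}=\psi_i-\psi_j,\quad\Phi(r)=\sum_i\phi_i^2\psi_i.$$

Then $\sum_i\phi_i^2=1$ and $u_iv_j=m\phi_i\phi_je^{\theta_{ij}}$. By symmetry of $\mathbf B$, for every $r$,

$$\mu=\mathbf u^\top\mathbf B\mathbf v/m=\sum_{i,j}\mathbf B[i,j]\phi_i\phi_j\cosh\theta_{ij}.$$

Differentiating in $r$, with $\dot{\mathbf u}=\mathbf B\mathbf u$ and $\dot{\mathbf v}=-\mathbf B\mathbf v$, gives

$$\sum_i\phi_i^2\dot\psi_i=\mu,\qquad \frac{d}{dr}\phi_i^2=-2\sum_j\mathbf B[i,j]\phi_i\phi_j\sinh\theta_{ij}.$$

Hence $\Phi'=\mu-S$, where

$$S=\sum_{i,j}\mathbf B[i,j]\phi_i\phi_j\,\theta_{ij}\sinh\theta_{ij}.$$

The diagonal terms vanish, so $S\ge0$. Since $\theta\sinh\theta\ge2(\cosh\theta-1)$, we also have $S\ge2\mu-2\phi^\top\mathbf B\phi\ge2\mu$. Together these give $-\Phi'\ge|\mu|$.

At $r=0$ we have $\mathbf u=\mathbf p$, so Jensen's inequality yields

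$$\Phi(0)=\tfrac12\sum_i\phi_i^2\ln\frac{p_i^2}{m\phi_i^2}\le\tfrac12\ln\frac1m.$$

Likewise $\Phi(t)\ge-\frac12\ln\frac1m$. Thus $t|\mu|\le\ln\frac1m$.

In terms of $D(t)=-\ln m(t)$, this reads $|tD'(t)|\le D(t)$. So $D(t)/t$ is nonincreasing and $tD(t)$ is nondecreasing, which is the claim. $\square$

**Proof of Theorem 4.1.** Lemma 4.4 gives (1)⇒(2). Lemma 4.3 gives (2)⇒(3) and (2)⇒(4), because equivalence preserves both properties. A transitive PMF cannot approximate the cosines of $(1,0),(1,1),(0,1)$, so (3)⇒(5).

If (1) fails, Lemma 4.2 shows that (5) fails. Apply the same lemma to the rows $(1,0),(1,0)$ and to the rows $(1,\Lambda),(1,0)$, with a common $M$. The two graphs differ in one edge, and the cosines are $1$ and $(1+\Lambda^2)^{-1/2}$. As $\Lambda$ is arbitrary, (4) fails too. $\square$

**Proof of Lemma 4.2.** We first show that for every $\Gamma>1$ there are $0\le\xi<\zeta<R$ with

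$$f(\zeta)\ge\Gamma f(\xi),\qquad(\zeta-\xi)f(\xi)f'(\zeta)\le f(\zeta)^2/\Gamma. \tag{2}$$

If $R=\infty$, take $\xi=0$. Then $f\to\infty$ and $f'/f^2$ is integrable, so $\liminf_{\zeta\to\infty}\zeta f'(\zeta)/f(\zeta)^2=0$. This gives (2).

If $R<\infty$, choose $\xi<\zeta_0$ with $(R-\zeta_0)f(\zeta_0)\ge\Gamma(R-\xi)f(\xi)$. Since $\int_{\zeta_0}^Rf'/f^2\le1/f(\zeta_0)$, some $\zeta\in[\zeta_0,R)$ satisfies $f'(\zeta)/f(\zeta)^2\le1/((R-\zeta_0)f(\zeta_0))$. As $f$ is increasing, (2) follows.

Now set

$$\eta^2=\sqrt\Gamma\,f(\xi)/f(\zeta)\le\Gamma^{-1/2},\qquad\gamma=\frac{\zeta-\xi}{1+\eta^2M^2}.$$

We have $\mathbf A=\xi\mathbf I+\gamma\mathbf Z\mathbf Z^\top$, and every eigenvalue $\mu$ of $\mathbf Z^\top\mathbf Z$ lies in $[1,1+\eta^2M^2]$. Hence

$$\zeta-(\zeta-\xi)\eta^2M^2\le\xi+\gamma\mu\le\zeta,$$

and the graph is admissible. Convexity of $f$ and (2) give

$$(1-M^2\Gamma^{-1/2})f(\zeta)\le f(\xi+\gamma\mu)\le f(\zeta).$$

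The singular value decomposition of $\mathbf Z$ shows that $\mathbf H=f(\xi)\mathbf I+\mathbf Z\,h(\mathbf Z^\top\mathbf Z)\,\mathbf Z^\top$, where

$$h(\mu)=\frac{f(\xi+\gamma\mu)-f(\xi)}{\mu}=f(\zeta)\big(1+O(M^2\Gamma^{-1/2})\big).$$

The leading $n\times n$ block of $\mathbf H/(\eta^2f(\zeta))$ is therefore within $O(M^4\Gamma^{-1/2})$ of $\mathbf X\mathbf X^\top$ in spectral norm. The diagonal of $\mathbf X\mathbf X^\top$ is at least 1, so a large $\Gamma$ proves the lemma. $\square$

**Proof of Lemma 4.3.** Kaluza's theorem [11] states that for log-convex $\omega$, the series $g=1-\omega(0)/f$ has nonnegative coefficients. Since $f=\omega(0)+fg$, they are at most $\omega(\ell)/\omega(0)$. So $g$ converges on $[0,R)$ and takes values in $[0,1)$ there.

Thus $\mathbf H=\omega(0)\sum_kg(\mathbf A)^k$, where $g(\mathbf A)$ is entrywise nonnegative and nondecreasing in $\mathbf W$. Weight walks on $U$ by $g(\mathbf A)$. Let $\varphi(x,y)$ be the total weight of walks from $x$ that end at their first visit to $y$. Splitting a walk at that visit gives

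$$\mathbf H[x,y]=\varphi(x,y)\mathbf H[y,y],\qquad\mathbf H[x,z]\ge\varphi(x,y)\mathbf H[y,z].$$

These imply $s(x,z)\ge s(x,y)s(y,z)$. They also give $s(x,y)^2=\varphi(x,y)\varphi(y,x)$, which is nondecreasing in $\mathbf W$. $\square$

**Proof of Lemma 4.4.** Here $R<\infty$. Put $c_\ell=\omega(\ell)R^\ell$ and replace $\mathbf A$ by $\mathbf A/R$. Then $\mathbf H=\sum_\ell c_\ell\mathbf A^\ell$ with $\mathbf 0\preceq\mathbf A\prec\mathbf I$, and infinitely many $c_\ell$ are positive.

Group the lengths into blocks $I_0=\{0\}$ and $I_k=[2^{k-1},2^k)$ for $k\ge1$. Let $a_k=\sum_{\ell\in I_k}c_\ell$ and $F_k=\sum_{j\le k}a_j$. The constants $L_0$ and $L$ below depend only on $\omega$.

*Step 1: growth of the partial sums.* We claim that

$$F_j\le L_02^{j-k}F_k\qquad(j\ge k). \tag{3}$$

The argument is a standard Tauberian one [8]. Write $K=K(\omega)$ and $g(T)=\sum_\ell c_\ell e^{-\ell/T}$. For $T\ge1$ we have $\frac1{2T}\le1-e^{-1/T}\le\frac1T$, so Eq. (1) gives

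$$g(T')\le2K(T'/T)\,g(T)\qquad(T'\ge T\ge1).$$

Choose $M\ge1$ with $4Ke^{-M/2}\le\frac12$. Then

$$g(T)\le\sum_{\ell<MT}c_\ell+e^{-M/2}g(2T)\le\sum_{\ell<MT}c_\ell+\tfrac12g(T).$$

For $2^k\ge M$, this yields $g(2^k)\le2KM\,g(2^k/M)\le4KMF_k$. Since $F_k\ge c_0>0$, we get $g(2^k)=O(F_k)$ for all $k$. Now $F_j\le e\,g(2^j)\le2eK2^{j-k}g(2^k)$ proves (3).

*Step 2: the log-convex sequence.* Define

$$\tilde c_\ell=\sup_j\,a_j2^{-j}e^{-\ell/2^j},\qquad b_k=\sum_{\ell\in I_k}\tilde c_\ell,\qquad\hat a_k=\sup_j\,a_j2^{-|j-k|}.$$

The sequence $\tilde c$ is bounded by (3), and it is log-convex as a supremum of geometric sequences. Its radius of convergence is 1, because infinitely many $a_j$ are positive.

Taking $j=k$ gives $b_k\ge a_k/6$. The bound $ue^{-u/2}\le3/u$, with $u=2^{k-j}$ for $j<k$, gives $b_k\le3\hat a_k$.

For an integer $J\ge0$, call $k$ *$J$-bad* if $\hat a_k>\sum_{|j-k|\le J}a_j$. We claim that

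$$\sum_{i\le k}b_i\le LF_k,\qquad\sum_{i\le k,\ i\ J\text{-bad}}b_i\le L2^{-J}F_k. \tag{4}$$

For $i\le k'$, Eq. (3) gives

$$\hat a_i\le\sum_{j\le k'}a_j2^{-|i-j|}+L_02^{i-k'}F_{k'}. \tag{5}$$

Summing with $k'=k$ yields $\sum_{i\le k}\hat a_i\le(3+2L_0)F_k$, which proves the first claim.

For the second, we may assume that $k$ is itself $J$-bad. Then $F_{k+J}\le F_k+\hat a_k\le(4+2L_0)F_k$. For a $J$-bad $i$, the indices with $|i-j|\le J$ do not affect the supremum $\hat a_i$, so they can be dropped from (5). Summing with $k'=k+J$ gives

$$\sum_{i\le k,\ i\ J\text{-bad}}\hat a_i\le2^{1-J}(1+L_0)F_{k+J}.$$

This proves (4).

The sequence $\tilde c_\ell R^{-\ell}$ is summable: by boundedness if $R>1$, and by (4) if $R=1$. It therefore normalizes to a log-convex PMF of radius $R$. Write $\tilde{\mathbf H}=\sum_\ell\tilde c_\ell\mathbf A^\ell$, and let $\tilde s$ be its MHS.

*Step 3: comparing the normalizations.* Let $n(\ell)$ be nonincreasing with limit zero. Let $e_k\ge0$ satisfy $\sum_{i\le k}e_i\le\eta F_k$ for all $k$. Then for every integer $J\ge1$,

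$$\sum_ke_k\,n(\lfloor2^{k-J}\rfloor)\le6L_0\eta\,2^J\min\Big\{\sum_\ell c_\ell n(\ell),\ \sum_\ell\tilde c_\ell n(\ell)\Big\}. \tag{6}$$

Each of the two inequalities is linear in $n$, so it suffices to treat the indicator of an interval $[0,r]$. Let $k$ be the largest index with $\lfloor2^{k-J}\rfloor\le r$. The left side is at most $\eta F_k$, and both sums on the right are at least $F_{\max\{k-J,0\}}/6$. So (3) gives (6).

Apply (6) with $J=1$ and $n(\ell)=\mathbf A^\ell[x,x]$, first to $e=a$ and then to $e=b$. It shows that $\mathbf H[x,x]$ and $\tilde{\mathbf H}[x,x]$ agree up to a factor depending only on $\omega$.

*Step 4: transferring a score.* Suppose $x\ne y$ and $\tilde s(x,y)\ge\epsilon$. All constants chosen below depend only on $\omega$ and $\epsilon$. Put

$$w(\ell)=\mathbf A^\ell[x,y],\qquad n(\ell)=\sqrt{\mathbf A^\ell[x,x]\,\mathbf A^\ell[y,y]},\qquad N=\sqrt{\mathbf H[x,x]\,\mathbf H[y,y]}.$$

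Then $n$ is nonincreasing with limit zero. By Cauchy–Schwarz, $w\le n$ and $\sum_\ell c_\ell n(\ell)\le N$. With $P_k=\max_{\ell\in I_k}w(\ell)$, Step 3 gives $\epsilon_1>0$ such that

$$\sum_kb_kP_k\ge\tilde{\mathbf H}[x,y]\ge4\epsilon_1N. \tag{7}$$

We discard two kinds of blocks. Since $P_k\le n(\lfloor2^{k-1}\rfloor)$, Eqs. (4) and (6) let us fix $J$ so that the $J$-bad blocks contribute at most $\epsilon_1N$ to (7).

Next let $\nu_k=n(\lfloor2^{k-J-2}\rfloor)\ge P_k$. By (6), $\sum_kb_k\nu_k=O(2^JN)$. So we can fix $\theta\in(0,1)$ such that the blocks with $P_k\le\theta\nu_k$ contribute at most $\epsilon_1N$.

Call the remaining blocks *good*. Set $\theta'=\frac12(\theta/2)^{4^{J+1}}$, and fix $k_0\ge J+3$ with $2^{k_0-J-2}\ge1/\theta'$. One of two cases holds.

*Case 1: good blocks with $k<k_0$ contribute at least $\epsilon_1N$.* Then $w(\ell)\ge\epsilon_2N\ge\epsilon_2c_0$ for some $1\le\ell<2^{k_0}$ and a constant $\epsilon_2>0$. Moreover, $\mathbf A[x,x]\ge\mathbf A^\ell[x,x]\ge w(\ell)^2$. Fix $\ell^*\ge2^{k_0}$ with $c_{\ell^*}>0$. Padding walks with loops at $x$ gives

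$$\mathbf H[x,y]\ge c_{\ell^*}\mathbf A[x,x]^{\ell^*-\ell}w(\ell)\ge c_{\ell^*}(\epsilon_2c_0)^{2\ell^*}\epsilon_2N.$$

*Case 2: good blocks with $k\ge k_0$ contribute at least $\epsilon_1N$.* Fix such a block and let $h=2^{k-J-2}$. Let $\mathbf p,\mathbf q$ be columns $x,y$ of $\mathbf A^{h/2}$, scaled to unit length. They are nonzero because $\nu_k\ge P_k>0$. Put $m(t)=\mathbf p^\top e^{t(\mathbf A-\mathbf I)}\mathbf q$.

If $\ell\in I_j$ with $|j-k|\le J$, then $t=\ell-h$ lies in $[h,4^{J+1}h]$, and $w(\ell)/\nu_k=\mathbf p^\top\mathbf A^t\mathbf q$. Since $|u^t-e^{t(u-1)}|\le1/t$ for $u\in[0,1]$,

$$|w(\ell)/\nu_k-m(\ell-h)|\le1/h\le\theta'.$$

The block is good, so $m\ge\theta/2$ somewhere in $[h,4^{J+1}h]$. By Lemma 3.1, $m\ge2\theta'$ throughout this interval. Hence $w(\ell)\ge\theta'\nu_k$ for all these $\ell$.

A good block also satisfies $\sum_{|j-k|\le J}a_j\ge\hat a_k\ge b_k/3$. Summing over good $k\ge k_0$ counts each length at most $2J+1$ times, so

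$$(2J+1)\,\mathbf H[x,y]\ge\frac{\theta'}3\sum_{\text{good }k\ge k_0}b_k\nu_k\ge\frac{\theta'\epsilon_1}3N.$$

In both cases, $s(x,y)$ is bounded below by a positive constant.

For the converse implication, repeat Step 4 with the roles of $c$ and $\tilde c$ exchanged. Eq. (6) covers both sequences, and both have infinite support and a positive first term. Since $a_k\le6b_k$ for every $k$, we take $J=0$, discard no blocks as bad, and replace the factor 3 by 6. $\square$

**Proof of Theorem 5.1.** Let $\mathbf Q_t=e^{t(\mathbf A-\sigma^2\mathbf I)}$, whose entries lie in $[0,1]$. We have $\|\mathbf H\|_2=f(\sigma^2)$ and

$$\mathbf H/\|\mathbf H\|_2=\int\mathbf Q_t\,d\mu(t),\qquad d\mu(t)=e^{t(\sigma^2-1)}\,d\pi(t)/f(\sigma^2),$$

where $\mu$ is a probability measure. Fix $\theta\in(0,1)$ and define

$$\alpha(t)=\mathbf Q_t[x,y]^{1/\theta},\qquad\beta(t)=\mathbf Q_t[y,z]^{1/(1-\theta)},\qquad\gamma(t)=\mathbf Q_t[x,z].$$

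Given $t_1,t_2\ge0$, choose $r_1\in[\theta t_1,t_1]$ and $r_2\in[(1-\theta)t_2,t_2]$ with $r_1+r_2=\max\{t_1,t_2\}$. This is possible because the maximum lies between $\theta t_1+(1-\theta)t_2$ and $t_1+t_2$. The semigroup property and the backward half of Lemma 3.1 give

$$\gamma(\max\{t_1,t_2\})\ge\mathbf Q_{r_1}[x,y]\,\mathbf Q_{r_2}[y,z]\ge\alpha(t_1)\beta(t_2). \tag{8}$$

If $t_1$ or $t_2$ is zero, the bound on that factor is immediate.

We integrate (8) by the argument for the four functions theorem on a chain [1]. For $t_1\le t_2$, let $X=\alpha(t_1)\beta(t_2)$ and $Y=\alpha(t_2)\beta(t_1)$. By (8), $X,Y\le\gamma(t_2)$ and $XY\le\gamma(t_1)\gamma(t_2)$. Expanding $(\gamma(t_2)-X)(\gamma(t_2)-Y)\ge0$ gives

$$X+Y\le\gamma(t_1)+\gamma(t_2),$$

which also holds when $\gamma(t_2)=0$. This inequality is symmetric in $t_1,t_2$. Integrating against $\mu\otimes\mu$ and applying Jensen's inequality,

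$$e^{-\Delta(x,z)}=\int\gamma\,d\mu\ \ge\ \int\alpha\,d\mu\int\beta\,d\mu\ \ge\ e^{-\Delta(x,y)/\theta-\Delta(y,z)/(1-\theta)}.$$

Optimizing over $\theta$ gives $\Delta(x,z)\le\big(\sqrt{\Delta(x,y)}+\sqrt{\Delta(y,z)}\big)^2$. $\square$

**Proof of Corollary 5.2.** Suppose $\rho\le\bar\rho$ everywhere, and let $c(x)=(\bar\rho-\rho(x))/2\ge0$. Then

$$\bar\rho-\ln s(x,y)=\Delta(x,y)+c(x)+c(y).$$

Both $\sqrt{\Delta(x,y)}$ and $\sqrt{c(x)+c(y)}$ satisfy the triangle inequality. By Minkowski's inequality, so does $\sqrt{\bar\rho-\ln s}$.

Since $\mathbf H[x,x]\ge e^{-\lambda}$, we may take $\bar\rho=\lambda\sigma^2$. For degree-normalized weights, $\mathbf A$ has a unit top eigenvector with entries $\sqrt{\deg x/|E|}$. Then $\mathbf H[x,x]\ge\|\mathbf H\|_2/|E|$, and we may take $\bar\rho=\ln|E|$. $\square$

**Proof of Theorem 5.3.** Scaling the weights changes the effective value of $\lambda$, so we may take $\lambda=t$ large. Put

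$$r=\lceil t^{0.65}\rceil,\qquad I=[-t^{0.6},t^{0.6}],\qquad\kappa=t^{-0.9}.$$

Let $U=\{-n,\dots,n\}$, and give consecutive nodes one common neighbor with unit weights. Give each node a private neighbor, weighted so that $\mathbf A[x,x]$ equals $3-\kappa$ on $I$ and $3$ elsewhere. This graph is a tree.

Let $n\to\infty$ with $t$ fixed. Then $\sigma^2\to5$ and

$$e^{-\Delta(x,y)}\to\mathbb E_x\big[e^{-\kappa T};\,X_t=y\big].$$

Here $X$ is the walk on $\mathbb Z$ that jumps in each direction at rate 1, and $T$ is the time it spends in $I$ up to time $t$. It suffices to prove a strict violation in this limit.

We use two standard estimates for the walk started at 0 [12]. Uniformly for $|x|\le3r$,

$$p(x):=\Pr[X_t=x]=(1+o(1))(4\pi t)^{-1/2}e^{-x^2/(4t)}.$$

Also, the walk leaves $I$ by time $t$ with probability $e^{-\Omega(t^{0.2})}$. Writing $Q=r^2/(4t)=\Theta(t^{0.3})$, these estimates give

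$$\rho(0)=(1+o(1))\,t^{0.1},\qquad\rho(\pm r)=O(\ln t),\qquad\Delta(-r,r)\ge-\ln p(2r)\ge4Q.$$

Now condition the walk from 0 on $X_t=r$. Its expected number of jumps is $t(p(r-1)+p(r+1))/p(r)=O(t)$. Given the numbers of left and right jumps, the jump times are independent and uniform. So $X_{\theta t}$ has mean $\theta r$ and variance $O(t)$.

By Chebyshev's inequality, $\Pr[X_{\theta t}\in I\mid X_t=r]\to0$ for each fixed $\theta\in(0,1]$. Hence $\mathbb E[T\mid X_t=r]=o(t)$, and Jensen's inequality gives

$$\Delta(0,\pm r)\le-\ln p(r)+\kappa\,\mathbb E[T\mid X_t=r]=Q+o(t^{0.1}).$$

Since $d_{1,\beta}(x,y)=\Delta(x,y)+(\beta-\frac12)(\rho(x)+\rho(y))$, we obtain

$$d_{1,\beta}(0,\pm r)\le Q+\big(\beta-\tfrac12+o(1)\big)t^{0.1},\qquad d_{1,\beta}(-r,r)\ge4Q-O(\ln t).$$

By symmetry, the triangle inequality for $d_{a,\beta}$ requires $d_{1,\beta}(-r,r)\le2^{1/a}d_{1,\beta}(0,r)$. For large $t$, this fails if $a>1/2$, and it fails if $a=1/2$ and $\beta<1/2$. $\square$
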